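# A NEARLY LINEAR TIME DIVIDE-AND-CONQUER ALGORITHM FOR THE ROOTS OF FORMULAS AND OF DETERMINANTS OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic algorithm that finds all the complex roots of a polynomial given by an arithmetic formula or, more generally, by a sum-product expression of bounded treewidth. For expressions of size $N$ with $B$-bit floating-point data it takes $N(B+\log(N/\epsilon))^{O(1)}$ bit operations. The computed roots agree to relative accuracy $\epsilon$ with the exact roots of the same expression after relative changes of order $\epsilon$ in its data. No assumption is made about conditioning, separation, or scaling. In particular, all the eigenvalues of a complex matrix whose graph has bounded treewidth can be found in nearly linear time with entrywise mixed forward-backward error. The key element is a fast method for adding two polynomials that are represented by their roots.

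**Key words.** divide-and-conquer, polynomial roots, nonsymmetric eigenproblem, secular equation, componentwise stability, treewidth

**AMS subject classifications.** 65H04, 65F15, 68Q25

## 1. Introduction.

Given an expression that defines a polynomial $Z$, the *root-finding problem* asks for the factorization

$$Z(z)=c\,(z-\lambda_1)\cdots(z-\lambda_n).$$

The expression might be a sparse determinant, a secular function, a continued fraction, or an expansion in some basis. Its data often determine the roots far better than the rounded monomial coefficients of $Z$ do. We describe a *factored divide-and-conquer* algorithm (FDC) that never forms those coefficients.

Our starting point is the algorithm of Gu and Eisenstat [10] for symmetric tridiagonal matrices. It represents each subproblem by its eigenvalues, merges subproblems through a secular equation, and uses the fast multipole method to find all the eigenvalues in $O(n\log n)$ time. It is stable because the computed roots of each secular equation are exact for an arrowhead matrix with the same shaft and a slightly different border. Both the root-finder and the error analysis depend on interlacing. We show that speed and structured stability survive without interlacing, and indeed without a matrix.

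A *sum-product expression* has the form

$$Z(z)=\sum_{x\in\{0,1\}^m}\ \prod_f\psi_f(x;z). \tag{1}$$

Each *factor* $\psi_f$ depends on a subset of the variables $x_v$, called its *scope*. It is given by a table whose entries are complex polynomials in $z$ of degree at most one. A *tree decomposition of width $w$* is a tree whose nodes carry *bags* of at most $w+1$ variables, such that every scope lies in a bag and the bags containing any one variable form a nonempty subtree. The *size* $N$ is the total number of variables, factors, and bags. We take $w\ge1$ and $N\geq 2$.

For positive numbers $t_1,\dots,t_m$, let

$$Z_t(z)=\sum_{x\in\{0,1\}^m}\ \prod_v t_v^{x_v}\prod_f\psi_f(x;z). \tag{2}$$

To *compute the roots to relative accuracy $\epsilon$* is to produce numbers $\hat\lambda_j$ with $|\hat\lambda_j-\lambda_j|\le\epsilon|\lambda_j|$, where $\lambda_1,\dots,\lambda_n$ are all the roots, counted with multiplicity. If the polynomial vanishes identically, this must be reported instead.

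Throughout, $0<\epsilon<1/2$, and the real and imaginary parts of the input coefficients have the form $\mu2^e$ with $B$-bit integers $\mu$ and $e$. Their magnitudes may therefore be as extreme as $2^{\pm2^B}$.

**THEOREM 1.1.** *Given a sum-product expression of size $N$ and a tree decomposition of width $w$, FDC deterministically chooses $t_1,\dots,t_m\in[1,1+\epsilon]$ and computes the roots of $Z_t$ to relative accuracy $\epsilon$ in*

$$2^{O(w)}\,N\,\bigl(B+\log(N/\epsilon)\bigr)^{O(1)}$$

*bit operations.*

A *formula* is a binary tree with polynomials of degree at most one at its leaves and the operations $+,\times,\div$ at its other nodes. Its *numerator* is obtained by the usual rules for fractions, without cancelling common factors. A formula without divisions equals its numerator.

**COROLLARY 1.2.** *Given a formula with $N$ nodes, we can multiply each leaf by a number in $[1,1+\epsilon]$ and compute the roots of the numerator of the resulting formula to relative accuracy $\epsilon$, in $N(B+\log(N/\epsilon))^{O(1)}$ bit operations.*

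The graph of a square matrix joins $i\ne j$ if the $(i,j)$ or $(j,i)$ entry is nonzero. Its *treewidth* is the least width of a tree decomposition in which the variables are the vertices and the scopes are the edges. Tridiagonal and arrowhead matrices have treewidth at most one, and band matrices have treewidth at most their bandwidth.

**COROLLARY 1.3.** *Let $A$ be a complex $n\times n$ matrix of treewidth at most $w$, given by its nonzero entries. In $2^{O(w)}n(B+\log(n/\epsilon))^{O(1)}$ bit operations we can compute, to relative accuracy $\epsilon$, all the eigenvalues of a matrix $\tilde A$ with*

$$\tilde a_{ii}=a_{ii},\qquad \tilde a_{ij}=\theta_{ij}a_{ij},\qquad \theta_{ij}\in[1-\epsilon,1+\epsilon]\quad(i\ne j). \tag{3}$$

*In the same time, for a pencil $M(z)$ of treewidth at most $w$, we can compute to relative accuracy $\epsilon$ the roots of $\det[\theta_{ij}M_{ij}(z)]$ for some $\theta_{ij}\in[1,1+\epsilon]$.*

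For an arrowhead matrix, (3) fixes the shaft and perturbs the border, as in [10]. Here, however, the matrix is complex, the errors are relative, and the conclusion holds for the whole computation rather than for one merge. In every statement a single perturbation accounts for all the roots.

This kind of guarantee is called *elementwise mixed stability* by Mastronardi and Van Dooren [15]. They show that in floating-point arithmetic it cannot be improved to elementwise backward stability, even for quadratics.

Corollary 1.3 implies normwise backward stability. Changing the diagonal of a Schur form of $\tilde A$ shows that the computed eigenvalues are exact for a matrix within $3\epsilon\|A\|_F$ of $A$ in the Frobenius norm. But it says much more. Consider the tridiagonal matrix with constant diagonals $(1/4,0,1)$. An exponentially small normwise perturbation can move its eigenvalues by a constant [20], whereas (3) moves them by at most $\epsilon$, as symmetrizing by a diagonal similarity shows.

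Fast divide-and-conquer algorithms for symmetric matrices have been analyzed and extended in [19], [21], with normwise error bounds. Jessup [12] describes the obstacles in the nonsymmetric case. The Ehrlich–Aberth iteration is effective for nonsymmetric tridiagonal matrices [2] and complex secular equations [3], but it has no global convergence proof. Dense matrices can be diagonalized in nearly matrix multiplication time after a random normwise perturbation [1]; see [6] for deterministic regularization. Characteristic polynomials of trees can be computed with a nearly linear number of arithmetic operations [9], but their coefficients can occupy $\Omega(n^2)$ bits.

For polynomials in the monomial basis, the algorithm of Pan [17] is nearly optimal when the precision is at least of order $n\log n$ bits. Moroz [16] and Imbach and Moroz [11] find the *well-conditioned* roots in nearly linear time at low precision. We know of no earlier subquadratic algorithm that finds all the roots with elementwise mixed stability for a nonsymmetric tridiagonal matrix, a complex secular equation, or a general formula.

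Several of our tools are borrowed. The overall plan comes from [10] and the local expansions from [5]. Piecewise approximation by polynomials of low degree is used for root-finding in [11], [16]. Smale [18] controlled inverse branches of polynomials by their critical values, and perturbing the input to regularize a recursion is the strategy of [1]. The new ingredient is Theorem 2.1, which adds two arbitrary factored polynomials in nearly linear time. Its error bound is linear in the errors of the operands, so it can be applied recursively.

The results are asymptotic. FDC uses polylogarithmically more digits than the requested accuracy, the exponent of the logarithmic factor has not been optimized, and we have not implemented it. It does not compute eigenvectors.

Section 2 reduces Theorem 1.1 to the addition of factored polynomials; §3 develops the addition method and proves its stability; §4 treats deflation; §5 constructs the local expansions; and §6 derives the two corollaries.

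We count bit operations on a random access machine and use three standard facts.

- (F1) Exponentials and logarithms can be evaluated in time polynomial in the lengths of the floating-point input and output.
- (F2) All the roots of a polynomial with Gaussian rational coefficients can be found to absolute accuracy $2^{-P}$ in time polynomial in $P$, the degree, and the coefficient length [17].
- (F3) Consider a subset of $\mathbb R$ defined by a first-order formula with rational coefficients in a fixed number of real variables. It can be written as a union of intervals with algebraic endpoints in time polynomial in the length of the formula and its degrees [7].

## 2. "Dividing" the problem.

### 2.1. Factored form.

The map $E(\zeta)=e^{2\pi\zeta}$ identifies the cylinder $\mathbb C/\mathrm i\mathbb Z$ with the punctured plane. A small distance on the cylinder corresponds to a small relative error. We write a nonzero polynomial as

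$$p(z)=E(\gamma)\,z^k\prod_{j=1}^{l}\bigl(z-E(\alpha_j)\bigr),$$

where $\gamma$ and the $\alpha_j$ lie on the cylinder.

Fix $\delta=2^{-b}$. We say that $p$ is *stored* if the real and imaginary parts of $\gamma$ and the $\alpha_j$ are multiples of $\delta$. Its *range* is the largest modulus of their real parts. The zero polynomial is stored as a flag.

A stored polynomial $\hat p$ is a *$u$-approximation* of $p$ if both are zero, or if they have the same $k$ and $l$ and, for some ordering of the roots,

$$\operatorname{dist}(\hat\gamma,\gamma)\le u,\qquad \operatorname{dist}(\hat\alpha_j,\alpha_j)\le u\quad(1\le j\le l).$$

Multiplying stored polynomials is exact and trivial. The following theorem, proved in §§3–5, lets us add them.

**THEOREM 2.1.** *There is an absolute constant $C\ge1$ with the following property. Let $\hat p$ and $\hat q$ be nonzero stored polynomials of range at most $R$, with $\deg\hat p+\deg\hat q\le n$ and $n\geq1$. Let $0<d<1$, assume that $\delta\le d/(Cn)$, and put $L=b+\log(2+R)$.*

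(a) *In $nL^{O(1)}$ bit operations we can compute a list of at most $Cnb^2$ real* forbidden values.

(b) *Let $\sigma\in[0,1]$ be a multiple of $\delta$ at distance at least $2d$ from every forbidden value. In $nL^{O(1)}$ further bit operations we can compute a stored polynomial $\hat r$ of range $O(nR+b)$ with the following property. Whenever $\delta\le u\le d/(Cn)$ and $\hat p,\hat q$ are $u$-approximations of $p,q$, the polynomial $\hat r$ is a $(Cn^2u/d)$-approximation of $p+E(\sigma)q$.*

### 2.2. Programs.

A *program* consists of instructions arranged in $\Delta$ rounds. Each instruction produces one of the following:

- an input polynomial of degree at most one;
- a product of results from earlier rounds;
- a sum $p+t_eq$, where $p$ and $q$ come from earlier rounds and $t_e$ is a parameter.

Several sums may share a parameter, but they must then belong to the same round.

The *formal degree* is one for an input. It is the sum of the formal degrees of the operands for a product, and their maximum for a sum. The *weight* $W$ of the program is the sum, over all instructions, of one plus the number of operands plus the formal degree.

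**THEOREM 2.2.** *In $W(\Delta+B+\log(W/\epsilon))^{O(1)}$ bit operations we can choose all the parameters in $[1,1+\epsilon]$ and compute the roots of every result of the program, for those parameters, to relative accuracy $\epsilon$.*

*Proof.* Let $d$ be the largest power of two not exceeding $\epsilon/(200CWb^2)$, and let $K=4CW^2/d$. Take $b$ to be the least positive integer with $K^{\Delta+1}\delta\le1$. Since $\log K=O(\log(Wb/\epsilon))$, we have $b=O(\Delta\log(\Delta W/\epsilon))$.

We execute the rounds in order and store each result of round $j$ as a $K^j\delta$-approximation. Inputs are converted using (F1). A product keeps the errors in the roots and adds at most $W$ errors in the leading coefficients. A sum with a zero operand is formed exactly once its parameter is known.

For any other sum, apply Theorem 2.1(a) with $n$ equal to twice the formal degree, or one if that is zero. These values of $n$ add up to at most $2W$. The sums that share a parameter $t_e$ therefore have at most $2CWb^2$ forbidden values in all. Each forbidden value is within distance less than $2d$ of at most four multiples of $d$, while $[0,\epsilon/16]$ contains more than $12CWb^2$ such multiples. By sorting we find a multiple $\sigma_e$ that is admissible for all these sums, and we set $t_e=E(\sigma_e)\in[1,1+\epsilon]$.

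The operands do not depend on $t_e$ or on any later parameter. Their error is at most $u=K^{j-1}\delta\le d/(2CW)$. Hence Theorem 2.1(b) applies and gives an error of at most $Ku$.

The final errors on the cylinder are at most $1/K\le\epsilon/16$. This gives relative accuracy $\epsilon$ after conversion to floating-point numbers. Zero roots are represented exactly. Each round multiplies one plus the range by $O(Wb)$, so $L=O(b+B+\Delta\log(Wb))$ throughout. The total cost is $WL^{O(1)}$. ∎

Theorem 2.2 applies to any division-free arithmetic circuit if each addition is given its own parameter. For example, the recurrence $p_{j+1}=zp_j^2+t_j$, a perturbation of the one for the Mandelbrot polynomials, reaches degree $n$ with $W=O(n)$ and $\Delta=O(\log n)$.

### 2.3. Eliminating the variables.

**LEMMA 2.3** (after Bodlaender [4]). *A tree decomposition of width $w$ with $N$ bags can be converted, in $N(w\log N)^{O(1)}$ time, into a rooted one with $O(N)$ bags, width at most $3w+2$, depth $O(\log N)$, and at most three children per node.*

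*Proof.* Duplicate bags so that the tree has maximum degree three. We recursively process connected pieces $P$ of the tree that have at most two outside neighbors, starting with the whole tree.

If $P$ has at most one outside neighbor, let $c$ be a centroid of $P$. Otherwise let $c$ be the node of $P$ nearest to the centroid on the path between the two neighbors. Create a node whose bag is the union of the bags of $c$ and of the outside neighbors. Its children are the nodes created for the components of $P-c$.

Each component has at most two outside neighbors. It has at most half the size of $P$ unless it contains the centroid. In that case it has only one outside neighbor and is halved at the next step. This gives the depth and the running time.

Finally, fix a variable, and let $c^*$ be the first chosen node whose old bag contains it. Any other new bag that contains the variable belongs to a piece with an outside neighbor that contains it, since the old bags containing it are connected. That neighbor also contributes to the parent's bag. Thus the new bags containing the variable form a subtree. ∎

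*Proof of Theorem 1.1.* Apply Lemma 2.3 and assign each factor to one bag that contains its scope. Process the nodes from the leaves to the root.

At node $\nu$, form a table $T$ indexed by the assignments to its bag. Each entry is the product of the corresponding entries of the factors assigned to $\nu$ and of the tables received from its children. Then remove, one at a time, each variable $v$ that is absent from the parent's bag, using

$$T(\cdot)\leftarrow T(\cdot,x_v=0)+t_v\,T(\cdot,x_v=1).$$

At the root remove all the variables. Each variable is removed exactly once, so by the distributive law the final result is $Z_t$.

This is a program with $\Delta=O(w\log N)$ rounds. At node $\nu$ there are $2^{O(w)}$ products and sums. The formal degree of each is at most the number of factors assigned to $\nu$ and its descendants. Since the depth is $O(\log N)$, we have $W=2^{O(w)}N\log N$. Now apply Theorem 2.2. ∎

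## 3. Computing the roots of a sum.

We now begin the proof of Theorem 2.1. The constants hidden in $O(\cdot)$ do not depend on $C$, which is chosen last. Thus any quantity that is $O(n\delta)$ or $O(nu)$ may be assumed smaller than any fixed fraction of $d$. Note also that $\log_2n\le b$.

A *source* is a point $\alpha$ of the cylinder such that $E(\alpha)$ is a root of $\hat p$ or $\hat q$. There are at most $n$ sources, and distinct sources are at least $\delta$ apart. Let $m_\alpha$ be the multiplicity of $E(\alpha)$ in $\hat p$ minus its multiplicity in $\hat q$; we retain sources with $m_\alpha=0$. Let $k_0$ be the corresponding difference at $z=0$. Define, modulo $\mathrm i\mathbb Z$,

$$\kappa(\zeta,\alpha)=\frac1{2\pi}\log\bigl(E(\zeta)-E(\alpha)\bigr)$$

and

$$g(\zeta)=\frac1{2\pi}\log\left(-\frac{\hat p(E(\zeta))}{\hat q(E(\zeta))}\right)=\gamma_{\hat p}-\gamma_{\hat q}+\frac{\mathrm i}2+k_0\zeta+\sum_\alpha m_\alpha\kappa(\zeta,\alpha). \tag{4}$$

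Let $r_0=\hat p+E(\sigma)\hat q$. From now on we identify nonzero roots with points of the cylinder. Away from the sources, the roots of $r_0$ are the solutions of the *secular equation*

$$g(\zeta)\in\sigma+\mathrm i\mathbb Z. \tag{5}$$

The ratio $\hat p/\hat q$ can vary exponentially over a small region. Its logarithm, however, is a sum of $n$ well-behaved terms. Indeed, since $\partial_\zeta\kappa=1/(1-E(\alpha-\zeta))$ and $\partial_\alpha\kappa=1-\partial_\zeta\kappa$, we have

$$|\partial_\zeta\kappa|+|\partial_\alpha\kappa|=O\bigl(1+1/\operatorname{dist}(\zeta,\alpha)\bigr). \tag{6}$$

Moreover, with $y=\operatorname{Re}(\zeta-\alpha)$,

$$\kappa(\zeta,\alpha)=\begin{cases}\zeta+O(e^{-2\pi y}),&y\ge1,\\ \alpha+\mathrm i/2+O(e^{2\pi y}),&y\le-1.\end{cases} \tag{7}$$

We split the cylinder into *zones* and a *core*. There are two kinds of zones.

A *disc zone* is the open disc of radius $\delta^2$ about a source $\alpha$. Near its boundary, $\operatorname{Re}\kappa(\zeta,\alpha)$ is constant up to $O(\delta)$. By (6), the remaining terms of (4) have total derivative $O(n/\delta)$ on the disc of radius $2\delta^2$. Hence

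$$\operatorname{Re}g(\zeta)=\operatorname{Re}g(\alpha+\delta^2)+O(n\delta)\quad\text{if}\quad|\operatorname{dist}(\zeta,\alpha)-\delta^2|\le\delta^3. \tag{8}$$

A *band zone* is a connected component of the set where $|\operatorname{Re}(\zeta-\alpha)|>b$ for all sources $\alpha$. Since $e^{-2\pi b}\le\delta^9$, it follows from (7) that

$$|g(\zeta)-(k\zeta+c)|\le\delta^8 \tag{9}$$

within distance one of the band. Here $k$ is an integer with $|k|\le n$ and $c$ is a dyadic number. Both are obtained exactly by substituting the leading terms of (7) into (4). They can be computed for all the bands by sorting the sources and forming partial sums.

The core is the complement of the zones. We cover it by squares. A square of side $h$ is *far* from $\alpha$ if its center is at distance at least $4h$ from $\alpha$. Start with the unit squares $[j,j+1]\times[0,1]$, $j\in\mathbb Z$, whose centers are within horizontal distance $b+2$ of a source. Recursively quarter every square that is not far from all the sources, stopping at side $\delta^2/8$.

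A square of the smallest size that is still not far from some source lies in a disc zone and is discarded. The other undivided squares are the *cells*, and they cover the core. At each level only $O(1)$ squares are not far from a given source, so there are $O(nb)$ squares in all.

In a cell of side $h$ and center $\zeta_0$ we use the variable $\tau=(\zeta-\zeta_0)/h$ on the covering plane. Then $g$ has an analytic branch on $|\tau|<4$. By (6), its first and second derivatives with respect to $\tau$ are $O(n)$ on $|\tau|\le2$.

**LEMMA 3.1.** *In $nL^{O(1)}$ bit operations we can compute, for every cell, a polynomial $G$ of degree $O(b)$ with dyadic coefficients of length $L^{O(1)}$ such that*

$$|g-G|\le\delta^6\quad\text{for }|\tau|\le2, \tag{10}$$

*for a suitable branch of $g$.*

The proof is given in §5.

### 3.1. Choosing the multiplier.

The *critical levels* are the following real numbers:

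- for each cell, $\operatorname{Re}G(0)$ and the real parts of all the critical values of $G$, wherever in the plane the critical points lie;
- for each disc zone, $\operatorname{Re}g(\alpha+\delta^2)$;
- for each band zone, the values of $\operatorname{Re}(k\zeta+c)$ on its boundary circles and, if $k=0$, the number $\operatorname{Re}c$.

There are $O(nb^2)$ critical levels. The forbidden values are approximations to them with error at most $\delta$.

The critical values of $G$ are the roots in $y$ of the resultant of $G'(\tau)$ and $G(\tau)-y$, so (F2) applies to them. The point $\alpha+\delta^2$ lies in the core, so its level can be read from the polynomial of a cell. This proves Theorem 2.1(a).

Now let $\sigma$ be as in Theorem 2.1(b). It is at distance at least $d$ from every critical level. By (8) and (9),

$$|\operatorname{Re}g(\zeta)-\sigma|\ge d/2\quad\text{within distance }\delta^3\text{ of the boundary of any zone}. \tag{11}$$

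The next lemma replaces interlacing. It shows that the secular equation is well conditioned in every cell.

**LEMMA 3.2.** *If $|\tau|\le2$ and $|\operatorname{Re}G(\tau)-\sigma|\le d/2$, then $|G'(\tau)|\ge d/16$.*

*Proof.* The open disc $\Omega$ of radius $d/2$ about $G(\tau)$ contains neither $G(0)$ nor a critical value of $G$. In particular, $G$ is not constant. A polynomial is a covering map over the complement of its critical values, so $G$ has a univalent inverse $\varphi$ on $\Omega$ with $\varphi(G(\tau))=\tau$.

By Koebe's one-quarter theorem [8], $\varphi(\Omega)$ contains the open disc about $\tau$ of radius $d/(8|G'(\tau)|)$. Since $0\notin\varphi(\Omega)$, this radius is at most $|\tau|\le2$. ∎

### 3.2. Computing the roots in the core.

Fix a cell. Let $F$ be either $g$ or $G$, and suppose that $F(\tau_0)\in\sigma+\mathrm i\mathbb Z$ with $|\tau_0|\le1.2$. Lemma 3.2, (10), and Cauchy's estimate give $|F'(\tau_0)|\ge d/20$. Since $F'$ and $F''$ are $O(n)$ on $|\tau|\le1.5$,

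$$\frac d{40}|\tau-\tau_0|\le|F(\tau)-F(\tau_0)|<1\quad\text{for }|\tau-\tau_0|\le8\delta. \tag{12}$$

This has two consequences.

1. Take $F=g$ and recall that $h\ge\delta^2/8$. Every root of $r_0$ in the core is simple and is at distance at least $\delta^3$ from every other solution of (5).
2. On the circle $|\tau-\tau_0|=\delta^4$, the lower bound in (12) exceeds $\delta^6$. By Rouché's theorem, the other of the two functions $g$ and $G$ takes the value $F(\tau_0)$ at exactly one point inside this circle.

Thus it suffices to solve $G(\tau)=\sigma+\mathrm ij$ for integers $j$. We cannot afford to try $O(n)$ integers in every cell. Instead we use (F3) to compute

$$Y=\{y\in\mathbb R:\ G(\tau)=\sigma+\mathrm iy\text{ for some }|\tau|\le1\}$$

as a union of intervals. This takes $L^{O(1)}$ operations, since only three real variables are involved.

For each integer $j\in Y$, use (F2) to find the roots of $G-\sigma-\mathrm ij$ to within $\delta^4$. Keep the approximations of modulus at most $1.1$ as *candidates*.

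By the second consequence, each integer $j\in Y$ yields a solution of (5) within distance $2h$ of the center of the cell. There are at most $n$ solutions on the cylinder, and each arises in this way $O(1)$ times per level of squares. Hence only $O(nb)$ polynomials are solved in all, at a total cost of $nL^{O(1)}$.

Again by the second consequence, every candidate is within $2\delta^4$ of a solution of (5) on the cylinder. Conversely, a root in the core has $|\tau|\le1/\sqrt2$ in a cell that contains it, and so it gives rise to a candidate.

By (11), a candidate lies in the core if and only if the corresponding solution does. We discard the candidates that lie in zones. By the first consequence, two remaining candidates belong to the same root if and only if they are within $4\delta^4$ of each other. We remove duplicates by sorting into a grid of mesh $\delta^3/4$ and comparing neighboring squares. One approximation to each root in the core remains.

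The roots in the zones are found in §4. We round all these approximations to the storage grid, which leaves each within $\delta$ of its root.

It remains to determine the order at zero and the leading coefficient. If $\hat p$ and $\hat q$ have equal degrees, then $k=0$ in the rightmost band, and $|\operatorname{Re}c-\sigma|\ge d$. Thus their leading terms do not cancel in $r_0$. The leftmost band gives the same conclusion for the lowest terms. The degree of $r_0$ is therefore the larger of the two degrees, and its order at zero is the smaller of the two orders.

The leading coefficient of $r_0$ is $E(\gamma)$, where $\gamma$ is

$$\gamma_{\hat p},\qquad\gamma_{\hat q}+\sigma,\qquad\text{or}\qquad\kappa(\gamma_{\hat p},\gamma_{\hat q}+\sigma+\mathrm i/2), \tag{13}$$

according as $\deg\hat p$ is greater than, less than, or equal to $\deg\hat q$. In the last case the two arguments of $\kappa$ are at least $d$ apart. We evaluate (13) to within $\delta$. This defines $\hat r$, a $\delta$-approximation of $r_0$.

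### 3.3. Numerical stability.

We now compare $r_0$ with $p+E(\sigma)q$. For $0\le s\le1$, move the numbers $\gamma$ and $\alpha_j$ of $\hat p$ and $\hat q$ linearly to those of $p$ and $q$, at speed at most $u$. This defines $p_s$ and $q_s$, the function $g_s$ as in (4), and $r_s=p_s+E(\sigma)q_s$. The sources, zones, and cells remain those of $s=0$.

By (6), within distance one of any band,

$$|\partial_sg_s|=O(nu),\qquad|g_s-(k\zeta+c)|\le\delta^8+O(nu)\le d/4. \tag{14}$$

Hence neither the leading terms nor the lowest terms cancel in $r_s$, and its degree and order at zero are constant. By (6) and (13), its $\gamma$ moves by $O(u/d)$. Its nonzero roots, counted with multiplicity, can be followed along continuous paths [13, Chap. II, §5.2]. Let $\zeta(s)$ be one such path.

Put $\rho=C_1nu/d$, where $C_1$ is a sufficiently large absolute constant. We claim that

$$|\zeta'(s)|=O(nu/d)\quad\text{whenever }\zeta(s)\text{ is farther than }\rho\text{ from every source}. \tag{15}$$

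Such a point is not in a disc zone and is not a root of $p_s$ or $q_s$. Thus $g_s(\zeta(s))\in\sigma+\mathrm i\mathbb Z$.

Suppose first that $\zeta(s)$ lies in a band. Then (14) and the choice of $\sigma$ force $k\ne0$. Cauchy's estimate gives $|\partial_\zeta g_s|\ge1/2$, and (15) follows from the implicit function theorem.

Otherwise $\zeta(s)$ lies in a cell of side $h$. If $h<1$, the parent square is not far from some source, and that source is within $10h$ of $\zeta(s)$. Hence $h\ge\min(1,\rho/10)\ge u$.

Throughout the motion, the disc $|\tau|\le2$ therefore stays at distance at least $h$ from the roots of $p_s$ and $q_s$. On this disc (6) and (10) give

$$|\partial_sg_s|=O(nu/h),\qquad|g_s-G|\le\delta^6+O(nu/h)\le d/100,$$

provided that $C_1$, and then $C$, are large enough. Lemma 3.2 applies at $\zeta(s)$, and Cauchy's estimate gives $|\partial_\tau g_s|\ge d/20$. So the root is simple, and

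$$|\zeta'(s)|=h\,\frac{|\partial_sg_s|}{|\partial_\tau g_s|}=O(nu/d).$$

This proves (15).

We have no bound on the speed near the sources, but none is needed. The continuous function $D(s)=\operatorname{dist}(\zeta(s),\zeta(0))$ takes every value in $[0,D(1)]$. The values that it takes while $\zeta(s)$ is within $\rho$ of a source lie in $n$ intervals of length $2\rho$. By (15), the values that it takes at all other times form a set of measure $O(nu/d)$. Therefore

$$D(1)\le2n\rho+O(nu/d)=O(n^2u/d).$$

Since $\hat r$ is a $\delta$-approximation of $r_0$ and $\delta\le u$, the error bound of Theorem 2.1(b) follows.

## 4. Deflation.

The roots of $r_0$ in the zones can be written down without iteration.

### 4.1. Deflation near a source.

On the boundary of the disc zone about $\alpha$, (11) shows that one of $\hat p$ and $E(\sigma)\hat q$ is everywhere strictly larger in modulus than the other. The critical level of the zone tells us which one. By Rouché's theorem, the number of roots of $r_0$ in the zone equals the multiplicity of $E(\alpha)$ in the larger polynomial. We output that many copies of $\alpha$, each with error at most $\delta^2$.

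This rule covers common roots and multiple roots as well as simple ones.

### 4.2. Deflation between scales.

Consider a band, with $k$ and $c$ as in (9). If $k=0$, then $|\operatorname{Re}c-\sigma|\ge d$, and the band contains no root.

If $k\ne0$, the points

$$\zeta_j=\frac{\sigma+\mathrm ij-c}k,\qquad j=0,\dots,|k|-1,$$

have a common real part, which is at least $d/n$ from the ends of the band. If these points lie outside the band, then $|\operatorname{Re}(k\zeta+c)-\sigma|\ge d$ throughout the band, and again there is no root.

If they lie inside, then by (9) every root in the band is within $\delta^8$ of some $\zeta_j$. Rouché's theorem on the circle of radius $\delta^7$ about $\zeta_j$ shows that there is exactly one such root for each $j$. We output the $\zeta_j$.

Both rules take $nL^{O(1)}$ operations in all. The roots in bands have real parts $O(nR+1)$, while all the other roots and the number (13) have real parts $O(R+b)$. This gives the bound on the range of $\hat r$.

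## 5. Acceleration by the fast multipole method.

It remains to prove Lemma 3.1. We need only the local expansions of the adaptive method of Carrier, Greengard, and Rokhlin [5], applied to the kernel $\kappa$.

Attach a polynomial to every square of the subdivision. For a unit square, begin with the terms of (4) outside the sum. Add the contributions of all sources whose horizontal distance from its center exceeds $b+2$, using the leading terms of (7). The result is linear in $\zeta$, and it is obtained for all unit squares by partial sums. Its error on $|\tau|\le2$ is $O(n\delta^9)$.

Next take each source $\alpha$ in turn. Consider the unit squares within horizontal distance $b+2$ of it, together with their descendants. Among these, find the maximal squares that are far from $\alpha$. There are $O(b)$ of them, since every such square is either a unit square or a child of a square that is not far from $\alpha$.

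On each of these squares, $\kappa(\cdot,\alpha)$ is analytic for $|\tau|<4$, and by (6) it has derivative $O(1)$ for $|\tau|\le3$. Its Taylor polynomial of degree $l$ therefore has error $O((2/3)^l)$ on $|\tau|\le2$. Taking $l=O(b)$ and rounding the coefficients to $O(b)$ binary places makes the error at most $\delta^8$. These coefficients are computed in $L^{O(1)}$ operations by (F1) and power series arithmetic. Add $m_\alpha$ times the rounded polynomial to the polynomial of the square.

Finally, traverse the subdivision from the top. Re-expand the polynomial of each square in the variable of each child, and add it to the polynomial of that child. This is done exactly. Each of the $O(b)$ levels lengthens the coefficients by $O(b)$ bits.

A child of a square that is far from $\alpha$ is itself far from $\alpha$, and its disc $|\tau|\le2$ lies inside that of its parent. Since a cell is far from every source, it receives the contribution of every source exactly once. Its total error is $O(n\delta^8)\le\delta^6$.

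There are $O(nb)$ squares and $O(nb)$ Taylor expansions, each costing $L^{O(1)}$. This proves Lemma 3.1 and completes the proof of Theorem 2.1. ∎

## 6. Formulas and determinants.

In both applications we use Theorem 1.1 with $\epsilon/(2N)$ in place of $\epsilon$, where $N$ is the size of the sum-product expression. Any product of distinct multipliers $t_v$ then lies in $[1,1+\epsilon]$.

### 6.1. Formulas.

*Proof of Corollary 1.2.* Introduce a variable $x_\nu$ for each node $\nu$. The value $1$ selects the numerator of the subformula at $\nu$, and the value $0$ selects its denominator.

A leaf $\ell(z)$ contributes the factor that equals $\ell(z)$ if $x_\nu=1$ and equals $1$ otherwise. A node with left and right children $\nu_1$ and $\nu_2$ contributes the indicator of

$$\begin{aligned}x_{\nu_1}+x_{\nu_2}&=x_\nu&&\text{for }+,\\ x_{\nu_1}=x_{\nu_2}&=x_\nu&&\text{for }\times,\\ x_{\nu_1}=1-x_{\nu_2}&=x_\nu&&\text{for }\div.\end{aligned}$$

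A final factor requires the variable at the root to be $1$. These conditions are the rules for fractions, so (1) is the numerator of the formula. The bags $\{x_\nu,x_{\nu_1},x_{\nu_2}\}$ form a tree decomposition of width two.

In (2), $t_\nu$ multiplies the numerator at node $\nu$. A constant multiplier at a sum can be passed to both children, and one at a product or quotient can be passed to the left child. Neither move changes the numerator or denominator at that node. After all the multipliers have been passed down, each leaf is multiplied by a product of distinct $t_\nu$. ∎

For a polynomial in nested Newton form, the multipliers can be absorbed into the coefficients, and the interpolation nodes do not change. For a complex secular equation

$$z-a+\sum_j\frac{c_j}{d_j-z}=0,$$

they can be absorbed into the weights $c_j$, and neither $a$ nor the poles change.

### 6.2. Determinants.

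*Proof of Corollary 1.3.* Consider first a pencil $M(z)$. A tree decomposition of its graph with width at most $2w+1$ can be found in $2^{O(w)}n$ steps [14]. There are $O(wn)$ nonzero entries.

By adding and duplicating bags, we obtain a rooted tree with $O(wn)$ nodes, at most two children per node, and an empty root bag. We also arrange that each nonzero entry $e=(i,j)$ is assigned to its own node, whose bag contains $i$ and $j$. A vertex is *dropped* at $\nu$ if it belongs to the bag of a child of $\nu$ but not to the bag of $\nu$. Each vertex is dropped exactly once.

Introduce a variable $x_e$ for each nonzero entry, and call $e$ *selected* if $x_e=1$. For each node $\nu$ and each $i$ in its bag, introduce variables $r_{\nu i}$ and $c_{\nu i}$. They will count the selected entries of row $i$ and of column $i$ that are assigned to $\nu$ or its descendants.

The factor at $\nu$ is zero unless the following conditions hold:

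- Each $r_{\nu i}$ is the sum of the corresponding variables of the children, plus $x_e$ if the entry $e$ of $\nu$ lies in row $i$. The same holds for $c_{\nu i}$ and column $i$.
- For each vertex dropped at $\nu$, both of its variables in the child equal one.

When these conditions hold, the factor is $s_\nu M_e(z)^{x_e}$, where $s_\nu$ is the sign defined below. Terms involving $e$ are omitted if $\nu$ has no entry. The assignments that satisfy all the conditions correspond bijectively to the permutations supported on the nonzero entries.

To define the signs, take anticommuting symbols $\xi_1,\eta_1,\dots,\xi_n,\eta_n$. Products of two symbols commute with everything, and for a permutation $\pi$,

$$\prod_i\xi_i\eta_{\pi(i)}=\operatorname{sgn}(\pi)\prod_i\xi_i\eta_i.$$

Let $\mu_\nu$ be the product, in the order listed, of those $\xi_i$ with $r_{\nu i}=1$ and those $\eta_i$ with $c_{\nu i}=1$. With the children in a fixed order and $e=(i,j)$, define $s_\nu=\pm1$ by

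$$\Bigl(\prod_{\nu'\text{ a child of }\nu}\mu_{\nu'}\Bigr)(\xi_i\eta_j)^{x_e}=s_\nu\,\mu_\nu\prod_{k\text{ dropped at }\nu}\xi_k\eta_k.$$

The local conditions ensure that both sides contain the same symbols. Substituting these identities from the leaves to the root gives $\prod_\nu s_\nu=\operatorname{sgn}(\pi)$. Hence (1) equals $\det M(z)$.

The factor at $\nu$ involves only the $O(w)$ variables of $\nu$ and its children. These scopes are the bags of a tree decomposition of width $O(w)$, and the size of the expression is $w^{O(1)}n$.

On every nonzero term, each $r_{\nu i}$ and each $c_{\nu i}$ is the sum of a fixed set of the variables $x_e$. Its multiplier can therefore be absorbed into those entries. Thus

$$Z_t(z)=\det[\theta_{ij}M_{ij}(z)],$$

where each $\theta_{ij}$ is a product of distinct multipliers and so lies in $[1,1+\epsilon]$. This proves the statement about pencils.

Finally, take $M(z)=zI-A$ and divide row $i$ of the perturbed pencil by $\theta_{ii}$. The roots do not change, and the pencil becomes $zI-\tilde A$ with $\tilde a_{ii}=a_{ii}$ and $\tilde a_{ij}=(\theta_{ij}/\theta_{ii})a_{ij}$. This matrix satisfies (3). ∎
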